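# How Large Must the Group Be? Sharp Thresholds for Group-Structured Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Group-Structured Adversarial Training (GSAT) attacks $m$ samples at a time with a universal, group-sparse, or low-rank perturbation. The group stands in for the population, but the adversary can overfit the shared structure to the samples it sees. We determine the worst-case gap between the group risk and the population risk as a function of $m$ and the input dimension $d$. Let $\kappa$ be the smoothness of the loss relative to the quadratic part of the cost, so that $\kappa\le1$ guarantees a concave attack problem. Let $\tau$ be the weight of the structural penalty relative to the Lipschitz constant of the loss. A dimension-independent group size suffices for every accuracy if and only if $\kappa\le1$ for universal attacks, $\kappa\le(1-\tau)^{-1}$ for low-rank attacks, and $\kappa\le(1-\tau)^{-2}$ for group-sparse attacks. For both norm costs, dimension-free behavior therefore extends strictly beyond concavity. We prove matching upper and lower rates in $m$ and $d$ on both sides of each threshold.

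## 1 Introduction

Many distribution shifts are shared across samples. A universal perturbation adds one vector to every image (Moosavi-Dezfooli et al., 2017), and batch or cell-type effects in biological data act through a few common directions or features. Farnia, Aghazadeh, Zou and Tse (2021) model such shifts by a transportation cost on groups of $m$ samples. Their method, GSAT, trains against the worst perturbation of a random group.

The group size affects the objective itself. Each group receives its own shift, feature set, or subspace, whereas the intended adversary must choose one for the entire population. Farnia et al. recommend taking $m$ large enough for the structure to carry over, and they use $m=200$ in dimensions up to about $2\times10^4$. They give no bound on the size required. We ask: *when can a group much smaller than the dimension represent the population?*

Stochastic programming suggests that concavity decides the matter. Sampled optimal values converge at dimension-free rates for concave maximization, while the general non-concave bounds depend on covering numbers. We show that concavity is the correct boundary only for universal perturbations. The group norm and the nuclear norm each move the boundary, by different amounts that can be computed exactly.

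## 2 Contributions

Let $G_{m,d}$ be the worst-case normalized gap between the group and population risks, defined in Section 4. For fixed $\kappa$ and $\tau$, it has the following order, uniformly over $m,d\ge1$.

| Cost | Threshold $\kappa^*$ | $\kappa<1$ | $\kappa=1$ or $1<\kappa<\kappa^*$ | $\kappa>\kappa^*$ |
|---|---|---|---|---|
| Indicator | $1$ | $1/m$ | $1/\sqrt m$ | $\min\{1,\sqrt{d/m}\}$ |
| Group norm | $(1-\tau)^{-2}$ | $1/m$ | $1/\sqrt m$ | $\min\{1,\sqrt{\log(2d)/m}\}$ |
| Nuclear norm | $(1-\tau)^{-1}$ | $1/m$ | $1/\sqrt m$ | $\min\{1,\sqrt{d/m}\}$ |

The paper has three main parts.

- **Theory:** We locate the three thresholds and prove both bounds for every entry of the table.
- **Methodology:** We obtain dimension-free bounds in the non-concave range by approximating the optimal attack through a tree of subspaces. The tree depends on the population, but its branching is bounded independently of $d$.
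- **Application:** We bound how much of the population attack is missed by the features or basis selected from one group.

## 3 Related work

The gap we study is the bias of a sample average approximation, whose sign and monotonicity are classical (Mak, Morton and Wood, 1999). The closest result is that of Guigues, Juditsky and Nemirovski (2017). They prove dimension-free $m^{-1/2}$ bounds for optimal values of convex programs in Euclidean geometry, and they emphasize that convexity is crucial to the argument. Strong convexity gives the rate $1/m$ (Shalev-Shwartz et al., 2009), and Liu and Tong (2024) give further entropy-free bounds for convex programs. Our upper bound in Theorem 2 adapts these ideas after a change of variables. Theorem 3 covers non-concave problems, to which they do not apply. Liu, Hernandez and Lee (2019) study low-rank stochastic programs, with sample sizes that grow with the dimension.

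In robust learning, Levy et al. (2020) bound the minibatch bias for adversaries that reweight samples. Montasser, Shao and Abbe (2024) treat shared transformations through uniform convergence. Finite-particle approximation also arises in mean field control, where the convergence exponent for general Wasserstein-Lipschitz costs deteriorates with dimension (Daudin, Delarue and Jackson, 2024; Munoz, 2026). We know of no earlier group-size bound for GSAT.

We borrow three proof ideas. The variational formulas for the two norms are standard (Argyriou, Evgeniou and Pontil, 2008). Our subspace refinement is an energy-increment argument in the spirit of Frieze and Kannan (1999). Attaching a random subset of a packing to each sample follows Feldman (2016).

## 4 Preliminaries

### 4.1 Notation

Samples $z=(x,y)$, with $x\in\mathbb R^d$, have law $P$. We write $P_m$ for the empirical law of $m$ independent samples and $\nu g$ for $\int g\,d\nu$. For a model $f$ with finite expected loss, put $\ell_z(\delta)=\ell(f(x+\delta),y)$. The matrix $\Delta\in\mathbb R^{m\times d}$ has the perturbations $\delta_i$ as rows. Vector norms are Euclidean. The nuclear norm is $\|\Delta\|_*$, and $\|\Delta\|_{1,2}$ is the sum of the column norms.

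### 4.2 Group Costs & Group Risk

The GSAT risk is

$$R_m=\mathbb E\max_\Delta\Big\{\frac1m\sum_{i=1}^m\ell_{z_i}(\delta_i)-\frac\lambda m\big[\alpha g(\Delta)+(1-\alpha)\|\Delta\|_F^2\big]\Big\}.\tag{1}$$

For the indicator cost, $g$ is zero when all rows agree and infinite otherwise. For the two norm costs, $g$ is $\|\cdot\|_{1,2}$ or $\|\cdot\|_*$. With $\Sigma=\Delta^\top\Delta/m$, their penalty equals $\frac\mu2\operatorname{tr}\Sigma+aN(\Sigma)$, where

$$\mu=2\lambda(1-\alpha),\qquad a=\frac{\lambda\alpha}{\sqrt m},\qquad N^{\rm Group}(\Sigma)=\sum_j\sqrt{\Sigma_{jj}},\qquad N^{\rm Nuc}(\Sigma)=\operatorname{tr}\Sigma^{1/2}.$$

We compare group sizes at fixed $(\mu,a)$, so that duplicating every row of $\Delta$ leaves the penalty unchanged.

### 4.3 Population Risk & the Group Gap

For a law $\nu$, define

$$V(\nu)=\sup_\delta\Big\{\mathbb E\,\ell_z(\delta)-\frac\mu2\mathbb E\|\delta\|^2-aN(\mathbb E\,\delta\delta^\top)\Big\}.\tag{2}$$

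The supremum runs over square-integrable *attacks* $\delta$ jointly distributed with $z\sim\nu$. For the indicator cost, $\delta$ is a constant vector and the last term is absent. The population risk is $R_\infty=V(P)$. If $P$ is the empirical law of a training set, this is the full-batch objective.

We assume that $x\mapsto\ell(f(x),y)$ is $L$-Lipschitz and has a $\beta$-Lipschitz gradient for every $y$. Here $\beta\in(0,\infty]$, and $\beta=\infty$ means that no differentiability is assumed. Set

$$\kappa=\frac\beta\mu,\qquad \tau=\frac aL,\qquad k=\tau^{-2},\qquad G_{m,d}=\frac{\mu}{L^2}\sup\,(R_m-R_\infty),$$

where the supremum is over all such losses and all $P$. We take $0<\tau<1$, since the zero attack is optimal when $\tau\ge1$. For the indicator cost we set $k=1$. Finally, let $D=\log(2d)$ for the group norm and $D=d$ for the other two costs.

## 5 From Groups to the Population

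Our first result identifies the limit of (1) without any smoothness assumption.

**Theorem 1.** *For all three costs, $R_1\ge R_2\ge\dots\ge R_\infty$. Moreover, for an absolute constant $C$,*

$$G_{m,d}\le\min\{1/2,\;C\sqrt{kD/m}\}.$$

*Proof.* See Appendix B.1. ∎

Consequently, a model that minimizes $R_m$ over a class is within $(L^2/\mu)G_{m,d}$ of minimizing $R_\infty$. This cannot be improved. If the class contains $f$ and a model whose loss is a constant just below $R_m(f)$, GSAT selects the latter. Our lower bounds on the gap are therefore also lower bounds on the worst-case excess risk of GSAT with unlimited data.

**Theorem 2.** *Let $\kappa\le1$ and*

$$\Gamma=\min\Big\{1,\ \sqrt{\frac km},\ \frac{k}{(1-\kappa)m}\Big\}.$$

*For all three costs, $c\,\Gamma\le G_{m,d}\le2\Gamma$, where $c>0$ depends only on $\tau$. The constant $c$ is absolute for the indicator cost, and for the norm costs when $2\le k\le d$.*

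*Proof.* See Appendix B.2. ∎

Farnia et al. analyze their algorithm under $\beta\le\lambda(1-\alpha)$, which is $\kappa\le1/2$. In their parameters, $k/m=L^2/(\lambda\alpha)^2$. Hence enlarging the group at fixed $(\lambda,\alpha)$ does not reduce the order of the gap for the norm costs while $2\le k\le d$. The weight $\lambda\alpha$ has to grow with $m$.

## 6 Sharp Thresholds Beyond Concavity

For every $\kappa>1$, the maximization in (1) can be non-concave, even when $m=d=1$. The next two theorems are our main results. The threshold $\kappa^*$ is given in the table of Section 2.

**Theorem 3.** *If $1<\kappa<\kappa^*$, then for all $m$ and $d$,*

$$G_{m,d}\le \frac{C(\kappa,\tau)}{\sqrt m}.$$

*At $\kappa=\kappa^*$, we still have $\sup_dG_{m,d}\to0$ as $m\to\infty$.*

*Proof.* See Appendix B.3. ∎

**Theorem 4.** *If $\kappa>\kappa^*$, there is $c(\kappa,\tau)>0$ such that for all $m$ and $d$,*

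$$G_{m,d}\ge c(\kappa,\tau)\min\{1,\sqrt{D/m}\}.$$

*Proof.* See Appendix B.4. ∎

Since $G_{m,d}$ is nondecreasing in $\kappa$, Theorems 1–4 prove the table. They also give

$$\lim_{m\to\infty}\sup_dG_{m,d}=0\quad\Longleftrightarrow\quad\kappa\le\kappa^*.$$

We now explain the thresholds informally, taking $L=\mu=1$.

### 6.1 Indicator Cost: The Concavity Threshold

Once $\kappa>1$, the population can have exponentially many separated optimal shifts. Sampling noise breaks their tie, and the group adversary picks the most favorable one.

### 6.2 Group Norm Cost: The Price of a New Feature

Most coordinates have a small gradient, because the whole gradient has norm at most one. Moving a distance $t$ along coordinates with zero gradient gains at most $(1-\kappa^{-1/2})t$ after the quadratic cost. The group norm charges at least $\tau t$. These coordinates are unprofitable when $\kappa<(1-\tau)^{-2}$.

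### 6.3 Nuclear Norm Cost: The Price of a Rotation

A low-rank adversary can tilt a direction it already uses, which is cheaper than opening a new one. After the curvature of the loss is moved into the penalty, a normalized singular value $\sigma$ costs $\tau\sigma-\frac{\kappa-1}2\sigma^2$. Optimal attacks have $\sigma\le1-\tau$. This non-convex penalty is increasing on that interval exactly when $\kappa\le(1-\tau)^{-1}$. Our proof uses this monotonicity in place of convexity.

## 7 Conclusion

We determined when a group of dimension-independent size represents the population in GSAT. The answer differs for each of the three costs, and for the norm costs it includes non-concave problems. The results concern worst-case losses and exact inner maximization. We have not determined the precise rate at $\kappa=\kappa^*$ for the norm costs, or the best dependence of the constants on $(\kappa,\tau)$ when $\kappa>1$.

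## A Feature and Basis Selection from One Group

Farnia et al. propose selecting the features or subspace that the adversary targets. For basis selection, they assume that all groups target the same subspace. The following is a dimension-free quantitative substitute for that assumption.

**Theorem 5.** *Let $\kappa<1$, and let $\delta^*$ be an optimal population attack on a fresh sample. Let $\hat\Pi$ project onto the row span (nuclear norm) or the nonzero coordinates (group norm) of an optimal perturbation of the group. Then*

$$\mathbb E\|(I-\hat\Pi)\delta^*\|^2\le\frac{L^2}{\mu^2}\cdot\frac{k}{(1-\kappa)^2m}.$$

*Proof.* See Appendix B.5. ∎

## B Proofs

Replacing $\ell_z(\delta)$ by $(\mu/L^2)[\ell_z(L\delta/\mu)-\ell_z(0)]$, we may assume that $L=\mu=1$, $\beta=\kappa$, $a=\tau$ and $\ell_z(0)=0$. Put

$$h_z(\delta)=\ell_z(\delta)-\tfrac12\|\delta\|^2\le\tfrac12,\qquad \gamma=1-\kappa,\qquad r=\lfloor k\rfloor.$$

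Maximizers are chosen measurably. Constants $c,C$ may change between lines and never depend on $m$, $d$, $P$ or the loss.

### B.1 Proof of Theorem 1

Let $\mathcal T$ be the cone of positive semidefinite $d\times d$ matrices for the nuclear norm, and its diagonal subcone for the group norm. In the diagonal case, eigenbases are always the coordinate basis. Write $|\delta|_T^2=\delta^\top T^+\delta$ on the range of $T$, and $+\infty$ elsewhere. For any factorization $T=AA^\top$, we have $|\delta|_T=\inf\{\|u\|:Au=\delta\}$. Define

$$\psi_T(z)=\max_\delta\big\{h_z(\delta)-\tfrac12|\delta|_T^2\big\}\in[0,\tfrac12].$$

Let $T_\Sigma=\Sigma^{1/2}/\tau$ for the nuclear norm and $T_\Sigma=\operatorname{diag}(\sqrt{\Sigma_{jj}})/\tau$ for the group norm.

**Lemma 1.** *For the norm costs,*

$$V(\nu)=\max_{T\in\mathcal T}\Big\{\nu\psi_T-\frac{\operatorname{tr}T}{2k}\Big\}.\tag{3}$$

*Some optimal attack is a function of $z$. If an optimal attack has second moment $\Sigma$, then $T_\Sigma$ is a maximizer in (3). If the losses are $C^1$, every optimal attack satisfies $\|\delta\|\le1$, and the eigenvalues of every maximizer satisfy*

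$$\sum_{j:\,t_j>0}(1+t_j)^2\le k.\tag{4}$$

*Proof.* Let $v_j$ be an orthonormal eigenbasis of $T$. The arithmetic-geometric mean inequality gives

$$\tfrac12\mathbb E|\delta|_T^2+\tfrac{\tau^2}2\operatorname{tr}T\ \ge\ \tau\sum_j(v_j^\top\Sigma v_j)^{1/2}\ \ge\ \tau N(\Sigma),$$

with equality at $T=T_\Sigma$. For the nuclear norm, the last step uses $(v^\top\Sigma v)^{1/2}\ge v^\top\Sigma^{1/2}v$ for unit $v$. This also shows that $N^{\rm Group}\ge N^{\rm Nuc}$.

Exchanging suprema gives (3). The maximum is attained because $\psi_T=\max_{\|u\|\le1}\{h_z(T^{1/2}u)-\|u\|^2/2\}$ is bounded and continuous in $T$. For a maximizing $T$, any pointwise maximizer in $\psi_T$ is an optimal attack. Conversely, for an optimal attack, $T_\Sigma$ attains (3) and the attack attains $\psi_{T_\Sigma}$ almost surely.

For $C^1$ losses, a pointwise maximizer satisfies

$$\delta=Tq,\qquad (I+T)q=\nabla\ell_z(\delta),\qquad\text{where }q=\nabla h_z(\delta).$$

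Thus $\|\delta\|\le1$. Now let $T$ attain (3), and hold $q=q(z)$ fixed. The function

$$T'\mapsto\nu\big[h_z(T'q)-\tfrac12q^\top T'q\big]-\frac{\operatorname{tr}T'}{2k}$$

lies below the objective in (3) and equals it at $T$. It is therefore maximized at $T$. Differentiating in the directions $\pm v_jv_j^\top$ for $t_j>0$ gives $\nu\langle q,v_j\rangle^2=1/k$. Combining this with $\nu\|(I+T)q\|^2\le1$ proves (4). ∎

By Lemma 1, $R_m=\mathbb EV(P_m)$. For the indicator cost this is immediate, and optimal shifts also lie in the unit ball. In all cases $V$ is convex in $\nu$ and takes values in $[0,1/2]$. Since $P_{m+1}$ is the average of its leave-one-out laws, Jensen's inequality gives $R_m\ge R_{m+1}\ge R_\infty$.

For the rate, we may assume $C^1$ losses, because mollification approximates Lipschitz functions uniformly. By (4), we can restrict (3) to rank at most $r$. With $B=T(I+T)^{-1}$ we have $|\delta|_B^2=\|\delta\|^2+|\delta|_T^2$. Therefore

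$$\psi_T(z)=\max_{\|u\|\le1}\{\ell_z(Au)-\tfrac12\|u\|^2\},\qquad AA^\top=B,\quad\|A\|_{\rm op}\le1.$$

This expression is 1-Lipschitz in $A$ for the operator norm.

For the nuclear norm, take $A\in\mathbb R^{d\times r}$. For the group norm, take $A$ diagonal with at most $r$ nonzero entries. The resulting classes have uniform $\epsilon$-covers of size $n(\epsilon)\le(3/\epsilon)^{rd}$ and $n(\epsilon)\le(3d/\epsilon)^r$, respectively. For the indicator cost, the class $\{z\mapsto\ell_z(\delta):\|\delta\|\le1\}$ has $n(\epsilon)\le(3/\epsilon)^d$. Dudley's entropy bound, applied to the relevant class, gives

$$R_m-R_\infty\le\mathbb E\sup_g(P_m-P)g\le\frac C{\sqrt m}\int_0^1\sqrt{\log n(\epsilon)}\,d\epsilon\le C\sqrt{\frac{kD}m}.\qquad∎$$

### B.2 Proof of Theorem 2

The following change of variables makes each sample's contribution concave. It remains valid for some $\kappa>1$, which Theorem 3 will use.

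**Lemma 2.** *Consider a norm cost with $\kappa<(1-\tau)^{-1}$. For $S\in\mathcal T$ with $I-\gamma S\succ0$, define*

$$\varphi_S(z)=\max_\delta\big\{\ell_z(\delta)-\tfrac\kappa2\|\delta\|^2-\tfrac12|\delta|_S^2\big\},\qquad\Phi(S)=\frac1{2k}\operatorname{tr}\big[S(I-\gamma S)^{-1}\big].$$

*Then $V(\nu)=\max_S\{\nu\varphi_S-\Phi(S)\}$. The maximizers are the matrices $S=T(I+\gamma T)^{-1}$ with $T$ optimal in (3). They have rank at most $r$ and trace at most $C(\kappa,\tau)$. Moreover, there are vectors $q_S(z)$ with $\|q_S\|\le1$ and*

$$\varphi_{S'}-\varphi_S\le\tfrac12q_S^\top(S'-S)q_S,\qquad\|q_S-q_{S'}\|\le2\kappa\|S-S'\|_{\rm op}.\tag{5}$$

*Proof.* If $T=S(I-\gamma S)^{-1}$, then $|\delta|_S^2=|\delta|_T^2+\gamma\|\delta\|^2$, so $\varphi_S=\psi_T$. By (4), an optimal $T$ has $\|T\|_{\rm op}\le1/\tau-1$. Hence

$$I+\gamma T\succeq\min\Big\{1,\frac{1-\kappa(1-\tau)}\tau\Big\}I\succ0.$$

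Every optimal $T$ therefore arises from some $S$, and (4) gives the rank and trace bounds.

The function $\bar h=\ell_z-\frac\kappa2\|\cdot\|^2$ is concave and $2\kappa$-smooth. Let $\delta_S$ be the unique maximizer in $\varphi_S$, and put $q_S=\nabla\bar h(\delta_S)$. Then $\delta_S=Sq_S$ and $(I+\kappa S)q_S=\nabla\ell_z(\delta_S)$, so $\|q_S\|\le1$. Bounding $\bar h$ by its tangent at $\delta_S$ in the definition of $\varphi_{S'}$ gives the first inequality in (5). With $e=q_S-q_{S'}$, co-coercivity gives

$$\frac{\|e\|^2}{2\kappa}\le-\langle e,Sq_S-S'q_{S'}\rangle=-e^\top Se-\langle e,(S-S')q_{S'}\rangle\le\|e\|\,\|S-S'\|_{\rm op}.\qquad∎$$

By (5), $\varphi_S$ has gradient $\frac12q_Sq_S^\top$. From now on, write $\hat F(S)=P_m\varphi_S-\Phi(S)$.

**Upper bound.** Let $S^*$ and $\hat S$ be optimal for $P$ and $P_m$. Set

$$H=\hat S-S^*,\qquad W=(I-\gamma S^*)^{-1}\succeq I,\qquad \Xi=\|(P_m-P)q_{S^*}q_{S^*}^\top\|_F.$$

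Then $\mathbb E\Xi^2\le1/m$. The resolvent identity gives

$$\Phi(\hat S)-\Phi(S^*)-\langle\nabla\Phi(S^*),H\rangle=\frac\gamma{2k}\operatorname{tr}\big[WH(I-\gamma\hat S)^{-1}HW\big]\ge\frac\gamma{2k}\|HW\|_F^2.$$

Optimality of $S^*$ over a convex set gives $\langle\frac12Pq_{S^*}q_{S^*}^\top-\nabla\Phi(S^*),H\rangle\le0$. Together with (5), these imply

$$0\le\hat F(\hat S)-\hat F(S^*)\le\frac\Xi2\|H\|_F-\frac\gamma{2k}\|HW\|_F^2.\tag{6}$$

We have $\|H\|_F\le\|HW\|_F$. Also $\|H\|_F^2\le\|\hat S\|_F^2+\|S^*\|_F^2\le2k$ by (4). The right side of (6) is therefore at most both $k\Xi^2/(8\gamma)$ and $\Xi\sqrt{k/2}$. Taking expectations and using $\mathbb E\hat F(S^*)=V(P)$ proves the bound.

For the indicator cost, let $\delta^*$ be optimal for $P$. The vector $\xi=P_m\nabla h_z(\delta^*)$ has mean zero and $\mathbb E\|\xi\|^2\le1/m$. Concavity gives

$$V(P_m)-P_mh_z(\delta^*)\le\max_{0\le t\le2}\{\|\xi\|t-\gamma t^2/2\}.$$

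The expectation is at most $\min\{2/\sqrt m,1/(2\gamma m)\}$.

**Lower bound.** We first show that the functions $\ell_z$ can be prescribed separately.

**Lemma 3.** *Let $0<\kappa<\infty$, and let $P$ be any law on finitely many 1-Lipschitz, $\kappa$-smooth functions $\ell_z$ on $\mathbb R^d$. Then $G_{m,d}\ge\mathbb EV(P_m)-V(P)$.*

*Proof.* Subtract constants so that $\ell_z(0)=0$. Optimal attacks lie in the unit ball, so $V$ depends only on the restrictions of the losses to that ball. Multiplying all losses by $1-\epsilon$ thus changes $V$ by at most $\epsilon$.

Fix a smooth $\zeta:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,0]$ and 0 on $[1,\infty)$. The cutoff $\chi(x)=\zeta(M^{-1}\log\|x\|)$ has first and second derivatives bounded by $C/(M\|x\|)$ and $C/(M\|x\|^2)$. Since $|\ell_z(x)|\le\|x\|$, the functions $(1-\epsilon)\chi\ell_z$ are 1-Lipschitz and $\kappa$-smooth for large $M$.

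Translate these functions to have disjoint supports, sum them, and add a constant to obtain a nonnegative function $F$. This is the hinge loss of the model $1-F$ with label 1. Place the samples at the centers of the translates and let $\epsilon\to0$. ∎

For the norm costs, set

$$\pi=\frac2{k+1},\qquad b=\frac\tau{\sqrt\pi}=\sqrt{\frac{1+\tau^2}2},\qquad t_0=1-b,\qquad n=\min\{d,\lfloor1/\pi\rfloor\}.$$

Let $\phi(t)=\kappa\int_0^{|t|}\min\{u,t_0\}\,du$. For each $j\le n$, use the loss $b\,\delta^{(j)}+\phi(\delta^{(j)})$ with probability $\pi$, where $\delta^{(j)}$ is the $j$th coordinate. Use the zero loss otherwise.

Then $h_z(\delta)\le\langle g_z,\delta\rangle$, where $g_z=\nabla\ell_z(0)$ satisfies $Pg_zg_z^\top\preceq\tau^2I$. Cauchy–Schwarz in an eigenbasis of $\Sigma=\mathbb E\,\delta\delta^\top$ gives $\mathbb E\langle g_z,\delta\rangle\le\tau\operatorname{tr}\Sigma^{1/2}\le\tau N(\Sigma)$. Thus $V(P)=0$.

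Let $\pi U_j$ be the empirical frequency of type $j$. Moving these samples by $t_j\in[0,t_0]$ in coordinate $j$, and optimizing each $t_j$, gives

$$V(P_m)\ge\pi\sum_{j\le n}U_j\,\Psi\big(b(1-U_j^{-1/2})_+\big),\qquad\Psi(s)=\max_{0\le t\le t_0}\Big\{st-\frac{\gamma t^2}2\Big\}.$$

The function $\Psi$ is convex and nondecreasing, and $\Psi(s)\ge\frac12\min\{st_0,s^2/\gamma\}$ for $s>0$. Since $\mathbb EU_j=1$, Jensen's inequality with weight $U_j$ yields

$$\mathbb EV(P_m)\ge n\pi\,\Psi\big(b\,\mathbb E(U_1-\sqrt{U_1})_+\big)\ge n\pi\,\Psi\big(\tfrac b4\mathbb E|U_1-1|\big).$$

A centered binomial variable $Y$ of variance $v$ has $\mathbb EY^4\le3v^2+v$. Hölder's inequality therefore gives

$$\mathbb E|Y|\ge\tfrac12\min\{v,\sqrt v\}.\tag{7}$$

It follows that $\mathbb E|U_1-1|\ge\frac{1-\pi}2\min\{1,(m\pi)^{-1/2}\}$, which proves the lower bound. When $2\le k\le d$, we have $n\pi\ge1/2$, $1-\pi\ge1/3$ and $t_0\ge1/8$, so the constant is absolute.

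For the indicator cost, take $t_0=1/2$ and the equally likely losses $\pm\frac12\delta^{(1)}+\phi(\delta^{(1)})$. Again $V(P)=0$, while Jensen's inequality and (7) give $\mathbb EV(P_m)\ge\Psi(c/\sqrt m)$. ∎

### B.3 Proof of Theorem 3

Constants in this proof may depend on $\kappa$ and $\tau$.

#### The nuclear norm

Here $\gamma<0$, so Lemma 2 allows every $S\succeq0$. For $A\in\mathbb R^{d\times r}$, write $\varphi_A$, $q_A$, $\Phi(A)$ and $\hat F(A)$ for the values at $S=AA^\top$. By Lemma 2, $V(P_m)=\hat F(\hat A)$ for some $\hat A$ with $\|\hat A\|_F\le b$, where $b=b(\kappa,\tau)$.

On this ball, $\varphi_A(z)$ and $q_A(z)$ are $C$-Lipschitz in Frobenius norm by (5). So is $\Phi$, whose gradient is $k^{-1}(I-\gamma AA^\top)^{-2}A$. Put

$$M(A)=Pq_Aq_A^\top,\qquad\hat M(A)=P_mq_Aq_A^\top.$$

Both matrices are positive semidefinite with trace at most one.

*Step 1: projection reduces the penalty.* Let $\Pi$ be an orthogonal projection, and put $A=\Pi\hat A$ and $Y=\hat A-A$. Since $\hat A^\top\hat A=A^\top A+Y^\top Y$, the ordered eigenvalues of $A^\top A$ lie below those of $\hat A^\top\hat A$. Their total decrease is $\|Y\|_F^2$. The derivative of $s/(1-\gamma s)$ is at least $(1-\gamma b^2)^{-2}$ on $[0,b^2]$. Hence

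$$\Phi(\hat A)-\Phi(A)\ge c_0\|Y\|_F^2,\qquad c_0=\frac1{2k(1-\gamma b^2)^2}.$$

Global optimality of $\hat A$ and (5) now give

$$0\le\hat F(\hat A)-\hat F(A)\le\langle\hat M(A)A,Y\rangle+\tfrac12\langle\hat M(A)Y,Y\rangle-c_0\|Y\|_F^2.\tag{8}$$

*Step 2: a tree of subspaces.* Start with $E_0=\{0\}$. Given $E_t\subseteq\mathbb R^d$, obtain $A_t$ by projecting the columns of $\hat A$ onto $E_t$. Round $A_t$ to a nearest point $\tilde A_t$ of a minimal $2^{-t}$-net of

$$\{A:\ \operatorname{range}A\subseteq E_t,\ \|A\|_F\le b\}.$$

The net is fixed in advance for each subspace. Let $E_{t+1}$ be spanned by:

- $E_t$;
- the columns of $M(\tilde A_t)\tilde A_t$;
- the eigenvectors of $M(\tilde A_t)$ with eigenvalue greater than $c_0$.

Then $\dim E_t\le t(r+1/c_0)$. The net at level $t$ has at most $(1+2^{t+1}b)^{r\dim E_t}\le e^{C(t+1)^2}$ points. Moreover, $E_t$ is determined by $P$ and $\tilde A_0,\dots,\tilde A_{t-1}$. Thus $\tilde A_t$ lies in a *deterministic* set $\mathcal N_t$ with $\log|\mathcal N_t|\le C(t+1)^3$.

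Define

$$\Xi_t=\max_{A\in\mathcal N_t}\|\hat M(A)-M(A)\|_F,\qquad\Upsilon_t=\max_{A\in\mathcal N_t,\,A'\in\mathcal N_{t+1}}\frac{|(P_m-P)(\varphi_{A'}-\varphi_A)|}{\|A'-A\|_F},$$

with $0/0=0$. Each variable inside these maxima has mean at most $C/\sqrt m$, and changes by at most $C/m$ when one sample changes. McDiarmid's inequality and a union bound give

$$\mathbb E\Xi_t^2+\mathbb E\Upsilon_t^2\le C(t+1)^3/m.\tag{9}$$

*Step 3: geometric convergence.* Put

$$e_t=\|\hat A-A_t\|_F,\qquad s_t=\|A_{t+1}-A_t\|_F+2^{-t}+\Xi_t.$$

Then $\|A_{t+1}-\tilde A_t\|_F\le s_t$ and $\|\hat M(A_{t+1})-M(\tilde A_t)\|_F\le Cs_t$. The columns of $Y=\hat A-A_{t+1}$ are orthogonal to $E_{t+1}$, so

$$\langle M(\tilde A_t)\tilde A_t,Y\rangle=0,\qquad\langle M(\tilde A_t)Y,Y\rangle\le c_0e_{t+1}^2.$$

Applying (8) with $A=A_{t+1}$, and using $e_{t+1}\le b$, we get

$$0\le\hat F(\hat A)-\hat F(A_{t+1})\le Cs_te_{t+1}-\frac{c_0}2e_{t+1}^2.$$

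Consequently,

$$e_{t+1}\le Cs_t,\qquad\hat F(\hat A)-\hat F(A_{t+1})\le Cs_t^2.\tag{10}$$

The subspaces are nested, so $\|A_{t+1}-A_t\|_F^2=e_t^2-e_{t+1}^2$. Squaring the first inequality in (10) and rearranging gives

$$e_{t+1}^2\le\theta e_t^2+4^{-t}+\Xi_t^2$$

for a constant $\theta\in[1/2,1)$. By (9),

$$\mathbb Ee_t^2+\mathbb Es_t^2\le C\big(\theta^t+(t+1)^3/m\big).\tag{11}$$

*Step 4: summation along the tree.* We have $\tilde A_0=0$, $\varphi_0=0$ and $\|\tilde A_{t+1}-\tilde A_t\|_F\le2s_t$. Also, $\hat F(A)\le V(P)+(P_m-P)\varphi_A$ for every $A$. Apply this at $\tilde A_{n+1}$, telescope, and use (10) to obtain

$$V(P_m)-V(P)\le Cs_n^2+C2^{-n}+2\sum_{t=0}^n\Upsilon_ts_t.$$

Take $n=\lceil\log m/\log(1/\theta)\rceil$. Cauchy–Schwarz, (9) and (11) bound the expectation by

$$\frac C{\sqrt m}\sum_{t\ge0}(t+1)^{3/2}\theta^{t/2}+\frac{C(n+1)^4}m\le\frac C{\sqrt m}.$$

#### The group norm

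The assumption on $\kappa$ says that $1-\kappa^{-1/2}<\tau$. Fix $\epsilon\in(0,1)$ with

$$(\kappa+2)\epsilon+1-\kappa^{-1/2}<\tau.\tag{12}$$

We will use the inequality

$$\int_0^t\min\{\kappa u,1\}\,du-\frac{t^2}2\le(1-\kappa^{-1/2})t\qquad(t\ge0).\tag{13}$$

For $t\ge1/\kappa$, it follows from $\frac1{2\kappa}+\frac{t^2}2\ge t/\sqrt\kappa$. For $t\le1/\kappa$, the left side is at most $\frac12(1-1/\kappa)t\le(1-\kappa^{-1/2})t$.

For each coordinate set $I$ with $|I|\le r$, fix an $\epsilon$-net $\mathcal N_I$ of the unit ball of $\mathbb R^I\subseteq\mathbb R^d$ with at most $n_0=(3/\epsilon)^r$ points. Put

$$w_{I,j}(z)=\sum_{v\in\mathcal N_I}(\partial_j\ell_z(v))^2,\qquad\mathcal H(I)=\{j:Pw_{I,j}>\epsilon^2/r\}.$$

Since $\sum_jw_{I,j}\le n_0$, we have $|\mathcal H(I)|\le n_0r/\epsilon^2$.

Call $\emptyset$ *reachable*. If $I$ is reachable, $|I|<r$ and $j\in\mathcal H(I)$, call $I\cup\{j\}$ reachable. There are at most $C$ reachable sets, so their union $O$ is a deterministic set of size at most $C$.

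Let $\mathcal E$ be the event that $|(P_m-P)w_{I,j}|\le\epsilon^2/r$ for every reachable $I$ and every $j$. Because $\sum_jPw_{I,j}^2\le n_0^2$, Chebyshev's inequality gives $\Pr(\mathcal E^c)\le C/m$.

We claim that on $\mathcal E$, an optimal $\Delta$ is supported in $O$. By Lemma 1, its rows lie in the unit ball and its column support $\hat I$ has size at most $r$. Let $I$ be a maximal reachable subset of $\hat I$, and suppose that $J=\hat I\setminus I$ is nonempty. Maximality gives $J\cap\mathcal H(I)=\emptyset$, so $\sum_{j\in J}P_mw_{I,j}\le2\epsilon^2$.

Write $\delta_{i,I}$ and $\delta_{i,J}$ for the coordinate projections of $\delta_i$. Put $t_i=\|\delta_{i,J}\|$ and $g_i=\|\nabla_J\ell_{z_i}(\delta_{i,I})\|$. Comparing $\delta_{i,I}$ with a nearest net point gives

$$g_i\le\kappa\epsilon+\Big(\sum_{j\in J}w_{I,j}(z_i)\Big)^{1/2}.$$

Thus the root mean square of the $g_i$ is at most $(\kappa+2)\epsilon$.

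At distance $u$ along the segment from $\delta_{i,I}$ to $\delta_i$, the slope of $\ell_{z_i}$ is at most $\min\{g_i+\kappa u,1\}$. By (13),

$$h_{z_i}(\delta_i)-h_{z_i}(\delta_{i,I})\le(g_i+1-\kappa^{-1/2})t_i.$$

Let $\bar t>0$ be the root mean square of the $t_i$. Deleting the columns in $J$ lowers the average of $h$ by at most $[(\kappa+2)\epsilon+1-\kappa^{-1/2}]\bar t$. It saves at least $\tau\bar t$ in the group-norm penalty. By (12), this contradicts optimality and proves the claim.

Let $V_O\le V$ denote the value with attacks restricted to the coordinates in $O$. Theorem 1 in dimension $|O|$ gives

$$\mathbb EV(P_m)\le\mathbb EV_O(P_m)+\tfrac12\Pr(\mathcal E^c)\le V(P)+C/\sqrt m.$$

#### The boundary

Multiplying the losses by $1-\epsilon$ changes every value of $V$ by at most $\epsilon$. Hence the gap at $\kappa^*$ is at most the gap at $(1-\epsilon)\kappa^*$ plus $2\epsilon$. Take the supremum over $d$, let $m\to\infty$, and then let $\epsilon\to0$. ∎

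### B.4 Proof of Theorem 4

By monotonicity in $\kappa$, we may assume $\kappa<\infty$. Theorem 2 at $\kappa=1$ handles $d=1$, so let $d\ge2$. For the indicator cost, read $\tau=0$ throughout. Constants may depend on $\kappa$ and $\tau$.

*Step 1: a loss with many optimal shifts.* For $0<s<(1-\tau)/2$, put $L'=1-s$ and define $K$ and $\kappa'$ as follows.

- For the group norm, $K=\{p:\|p\|\le L'\}$ and $\kappa'=(1-\tau/L')^{-2}$.
- For the other costs, $K=\{p:\|p\|\le L',\ p_1\ge1-2s\}$ and $\kappa'=(1-\tau/(1-2s))^{-1}$.

Fix $s$ small enough that $\kappa'<\kappa$. Let

$$\ell^0(\delta)=\max_{p\in K}\Big\{\langle p,\delta\rangle-\frac{\|p\|^2}{2\kappa'}\Big\}.$$

Its gradient is the projection of $\kappa'\delta$ onto $K$, so it is $L'$-Lipschitz and $\kappa'$-smooth. Exchanging maxima gives

$$V_0:=\max_\delta\big\{\ell^0(\delta)-\tfrac12\|\delta\|^2-\tau\|\delta\|\big\}=\max_{p\in K}\omega(\|p\|),\qquad\omega(t)=\frac{(t-\tau)_+^2}2-\frac{t^2}{2\kappa'}.$$

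For the group norm, $\omega\le0=\omega(L')$ on $[0,L']$. For the other costs, $\omega'(t)=t(1-\tau/t-1/\kappa')\ge0$ on $[1-2s,L']$. In each case, $V_0$ is attained at every $v=(1-\tau/L')p$ with $p\in K$ and $\|p\|=L'$.

We choose a finite set $\mathcal A$ of these maximizers. For the group norm, take the $d$ positive coordinate directions. For the other costs, the last $d-1$ coordinates of $p$ range over a ball of radius $\rho_0=\sqrt{L'^2-(1-2s)^2}$. Take a maximal $\rho_0/2$-separated subset of this ball. By volume, it has at least $2^{d-1}$ points.

Thus $|\mathcal A|\ge2$, $\log|\mathcal A|\ge cD$, and $\|v\pm v'\|\ge c$ for distinct $v,v'\in\mathcal A$. Define

$$w(\delta,\delta')=\|\delta\|^2\|\delta'\|^2-\langle\delta,\delta'\rangle^2.$$

For vectors of equal norm, $w(v,v')=\frac14\|v-v'\|^2\|v+v'\|^2$. There are therefore constants $\rho,c_1>0$ such that the balls $B(v,\rho)$, $v\in\mathcal A$, are disjoint, and $w\ge c_1$ on pairs of points from different balls.

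*Step 2: random bumps.* Let $z=(\xi_v)_{v\in\mathcal A}$ consist of independent Bernoulli$(1/2)$ variables, and set

$$\ell_z(\delta)=\ell^0(\delta)+\epsilon\sum_{v\in\mathcal A}\xi_v\Big(1-\frac{\|\delta-v\|^2}{\rho^2}\Big)_+^2.$$

The bumps have disjoint supports. Hence $\ell_z$ is 1-Lipschitz and $\kappa$-smooth for a sufficiently small constant $\epsilon>0$. For the norm costs, we also require $\epsilon\le\tau c_1/6$.

*Step 3: the population value.* We claim that

$$V(P)\le V_0+\epsilon/2.\tag{14}$$

This is immediate for the indicator cost. For a norm cost, take an optimal attack $\delta$, so that $\|\delta\|\le1$. Let $\Sigma$ be its second moment and $\delta'$ an independent copy. The eigenvalues $\sigma_j$ of $\Sigma^{1/2}$ lie in $[0,1]$, so

$$(\operatorname{tr}\Sigma^{1/2})^2-\operatorname{tr}\Sigma=\sum_{i\ne j}\sigma_i\sigma_j\ge\sum_{i\ne j}\sigma_i^2\sigma_j^2=\mathbb Ew(\delta,\delta').$$

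Both $\operatorname{tr}\Sigma$ and $\mathbb Ew$ are at most one. With $\pi_v=\Pr(\delta\in B(v,\rho))$ and $Q=\sum_{v\ne v'}\pi_v\pi_{v'}$, it follows that

$$N(\Sigma)\ge\sqrt{\operatorname{tr}\Sigma+\mathbb Ew}\ge\mathbb E\|\delta\|+\frac{c_1}3Q.$$

The expected gain from the bumps is at most $\epsilon\sum_v\min\{\pi_v,1/2\}$. This sum is at most $1/2+2Q$. To see why, put $u=\sum_v\pi_v$ and $u_0=\max_v\pi_v$. The bound is clear if $u\le1/2$. Otherwise, the sum is at most $1/2+u-u_0$, while $Q\ge u(u-u_0)\ge(u-u_0)/2$.

Therefore $V(P)\le V_0+\epsilon/2+(2\epsilon-\tau c_1/3)Q$, which proves (14).

*Step 4: the group value.* The group adversary can apply any one $v\in\mathcal A$ to every sample. For both norm costs, our choice of $\mathcal A$ gives $N(vv^\top)=\|v\|$. Hence

$$\mathbb EV(P_m)-V(P)\ge\frac\epsilon m\,\mathbb E\max_{v\in\mathcal A}\sum_{i=1}^m\big(\xi_{i,v}-\tfrac12\big).$$

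Let $j=\min\{m,\lfloor\log_2|\mathcal A|\rfloor\}$, and take $j$ disjoint blocks of $\lfloor m/j\rfloor$ samples. Run a knockout tournament among $2^j$ candidates, deciding each match in round $i$ by the centered sums on block $i$.

By (7), each match winner has expected score at least $c\sqrt{m/j}$ on that block. The index of the round-$i$ match that supplies the champion is independent of the first $i$ blocks, since all later scores are fresh and identically distributed. Unused samples contribute zero in expectation. The champion's expected total is therefore at least $c\sqrt{jm}$. Lemma 3 now gives

$$G_{m,d}\ge c\sqrt{j/m}\ge c\min\{1,\sqrt{D/m}\}.\qquad∎$$

### B.5 Proof of Theorem 5

Let $\Sigma^*$ and $\hat\Sigma$ be the second moments of the population and group attacks. By Lemmas 1 and 2, we may take $S^*$ and $\hat S$ in (6) to correspond to $T_{\Sigma^*}$ and $T_{\hat\Sigma}$. Inequality (6) gives $\|HW\|_F\le k\Xi/\gamma$.

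Since $(I-\hat\Pi)\hat S=0$ and $S^*W=T_{\Sigma^*}$, we have $(I-\hat\Pi)HW=-(I-\hat\Pi)T_{\Sigma^*}$. Conditionally on the group, the expected missed energy is therefore

$$\operatorname{tr}\big[(I-\hat\Pi)\Sigma^*\big]=\frac1k\|(I-\hat\Pi)T_{\Sigma^*}\|_F^2\le\frac{k\,\Xi^2}{\gamma^2}.$$

Using $\mathbb E\Xi^2\le1/m$ and undoing the rescaling proves the theorem. ∎
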